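# Distribution-Free Lower Confidence Bounds on an Entire Channel: Existence and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ trials for each of the $K$ inputs of a memoryless channel, we seek a second channel that is a degraded version of the true one with prescribed probability, whatever the response distributions. Such a *lower confidence channel* simultaneously bounds the mutual information, the capacity, and the value of every decision problem. For $K\ge3$, we show that it can converge to the truth exactly when the response distributions are linearly independent or all equal. In the independent case we study the optimal shortfall in mutual information. At every regular channel with real output, including the normal location and gamma shape families, its exact order is $(\log n/n)^{2/5}$. For $d$-dimensional outputs, under smoothness, moment, and curvature conditions, the exponent is $2/(d+4)$. For arbitrary outputs and a sufficiently accurate decoder, a multiscale construction loses only the decoder's regret plus $O((\log n/n)^{2/(K+2)})$, with one more logarithm if the log posteriors are not square integrable. This last rate is optimal in the worst case.

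## 1 Introduction

An experimenter who presents $K$ stimuli and records neural responses is sampling a communication channel. The usual summary of the channel is the mutual information (MI) under equally likely stimuli (Rieke et al., 1997). Many questions are not answered by this number. The stimuli may occur with other frequencies in nature, some confusions may be costlier than others, and a downstream observer may pool many responses.

One statement covers all of these questions: that a known channel $W$ can be obtained from the true channel by randomly processing its output. The channel $W$ is then called a *garbling* of the true channel (Blackwell, 1953). Anything that can be done with $W$, over any number of uses, can also be done with the true channel. This article asks when a statement of this kind can be certified from data without assumptions, and at what cost.

### 1.1 Certifying a Channel from Finite Samples

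Donoho (1988) obtained distribution-free lower confidence bounds by minimizing a functional over a confidence region. VanderKraats and Banerjee (2011) carried out this minimization for the MI between a binary input and a real output, using Dvoretzky-Kiefer-Wolfowitz (DKW) tubes (Massart, 1990). For multidimensional outputs they proposed first learning a mapping on held-out data. Later work has established limits on distribution-free MI bounds (McAllester & Stratos, 2020) and confidence intervals for the capacity of discrete channels (Egger et al., 2024). Each of these guarantees concerns a number.

The algorithm of VanderKraats and Banerjee also returns a pair of distributions. As we explain in Section 2.1, this pair is a certified garbling of the true channel, for a reason that goes back to Huber and Strassen (1973). The reason is special to two inputs. With more inputs, the Blackwell order is not a lattice (Bertschinger & Rauh, 2014), and least favorable distributions depend on the information measure chosen (Fauß et al., 2021). Coding theorists construct accurate garblings of a *known* channel (Tal & Vardy, 2013; Kartowsky & Tal, 2019). We know of no earlier treatment of the statistical problem for $K\ge3$.

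We determine when a garbling can be certified consistently (Theorems 1 and 4). We then give two explicit constructions (Theorems 2 and 3), valid for every channel and sample size, and prove a converse (Theorem 5). For linearly independent responses, and under the conditions stated in Theorem 4 and Corollary 1, the resulting rates are as follows.

| Output, for $K\ge3$ | Order of the MI shortfall | Where it is optimal |
|---|---|---|
| Real | $(\log n/n)^{2/5}$ | At every regular channel |
| $d$-dimensional, $d\le K-2$ | $(\log n/n)^{2/(d+4)}$ | Whenever there is a curved point |
| Arbitrary, with a decoder | $(\log n/n)^{2/(K+2)}$, plus decoder regret | In the worst case |

The converse applies even to a procedure designed for the channel at hand. Its exponent $2/5$ is familiar from confidence bands for convex curves (Dümbgen, 2003), although no shape constraint is imposed on the competing channels here.

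## 2 A First Approach: Tubes Around the Distribution Functions

A channel is a tuple $P=(P_1,\dots,P_K)$ of distributions on a standard Borel space. With the input $X$ uniform, let $\mu$ be the law of the output $Y$, and let $\eta_x(y)=\Pr(X=x\mid Y=y)$ be the posterior. The MI, in nats, is

$$I(P)=\int\sum_x\eta_x\log(K\eta_x)\,d\mu .$$

We write $W\preceq P$ if $W=PG$ for a Markov kernel $G$. A channel is *trivial* if all its rows are equal.

The data consist of $n$ independent outputs from each $P_x$. A *lower confidence channel* (LCC) of level $\alpha\in(0,1)$ is a channel $\widehat W$, computed from the data and possibly randomized, such that

$$\Pr\nolimits_P(\widehat W\preceq P)\ge1-\alpha\qquad\text{for every }P. \tag{1}$$

For measurability, a channel is identified with the law of its posterior. We call $I(P)-I(\widehat W)$ the *shortfall*.

With $\|\cdot\|$ denoting the total variation norm and $c\cdot P=\sum_xc_xP_x$, define

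$$\sigma(P)=\min_{\|c\|_1=1}\|c\cdot P\|,\qquad \Lambda(P)^2=\sum_x\int\log^2\eta_x\,d\mu,\qquad \Lambda_n=\min\{\Lambda,\log n\}.$$

Then $0\le\sigma\le1$, and $\sigma>0$ exactly when the rows are linearly independent.

### 2.1 Two Inputs

Label the two inputs $0$ and $1$. Consider the minimizing pair $(W_0,W_1)$ of VanderKraats and Banerjee (2011, Equations 25–27). Read from left to right, its density ratio $dW_0/dW_1$ rises only where the first distribution function touches the top of its tube and the second touches the bottom. It falls only where the reverse holds.

Therefore, on any set $A=\{dW_0/dW_1>t\}$, every pair $P$ in the tubes satisfies $P_0(A)\ge W_0(A)$ and $P_1(A)\le W_1(A)$. Every likelihood ratio test for $W$ thus performs at least as well on $P$. For two inputs this implies $W\preceq P$ (Blackwell, 1953).

The shortfall is also easy to bound. Suppose that each $\log\eta_x$ is continuous with total variation at most $T$, and that the distribution functions of $W$ are within $\epsilon$ of those of $P$. The variational bound of Barber and Agakov (2003), followed by integration by parts, gives

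$$I(W)\ge\frac1K\sum_x\int\log(K\eta_x)\,dW_x\ge I(P)-T\epsilon. \tag{2}$$

At such channels the tubes therefore give an LCC with shortfall $O(n^{-1/2})$.

### 2.2 More Than Two Inputs

Equation 2 holds for every $K$, so $K$ tubes still bound the *number* $I(P)$ at that rate. Bounding the channel meets a new obstruction.

**Theorem 1.** *For every LCC of level $\alpha$ and every channel $P$,*

$$\Pr\nolimits_P(\widehat W\text{ is nontrivial})\le\alpha+2Kn\,\sigma(P).$$

In particular, if two stimuli evoke the same response distribution, then with probability at least $1-\alpha$ the LCC carries no information about any stimulus.

**Proof of Theorem 1.** We may assume $\sigma<1$, so that a minimizing $c$ has entries of both signs. Write $c=sv_+-(1-s)v_-$, where $0<s<1$ and $v=v_+-v_-$ has positive and negative parts of mass one.

Keep $s$ fixed and let $v$ vary over vectors of this form. Let $\nu=c\cdot P$ have Jordan decomposition $\nu_+-\nu_-$, and define

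$$Q^v_x\propto\begin{cases}sP_x+\nu_-,&v_x>0,\\(1-s)P_x+\nu_+,&v_x<0,\\P_x,&v_x=0.\end{cases}$$

Since $\nu$ has total mass $2s-1$, the first two normalizing constants both equal $(1+\|\nu\|)/2$. Hence $v\cdot Q^v=0$, and every garbling $W$ of $Q^v$ has $v\cdot W=0$. Moreover, $Q^v_x$ and $P_x$ can be coupled to differ with probability at most $2\|\nu\|$. Applying Equation 1 to $Q^v$ gives

$$\Pr\nolimits_P(v\cdot\widehat W\ne0)\le\alpha+2Kn\|\nu\|.$$

Now add to the minimizing $v$ a uniform random vector from a small ball in the zero-sum hyperplane, and renormalize. For a nontrivial $W$, the solutions of $v\cdot W=0$ form a proper subspace of that hyperplane, which the random $v$ avoids almost surely. Average the last inequality over $v$, and let the radius tend to zero. □

## 3 A Lower Confidence Channel

From now on $K\ge3$. Our LCC is a garbling of the empirical channel, in which each output contains *reserves* of probability borrowed from elsewhere. Someone who knew the true channel could adjust the reserves to cancel the sampling error exactly.

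In this section, $C$ denotes constants that depend only on $K$. To simplify notation, we use up to four independent batches of $n\ge3$ trials per input. Replacing $n$ by $\lfloor n/4\rfloor$ changes only constants.

### 3.1 The Cost of a Garbling

Let $D(s,t)=s\log(s/t)-s+t$. For $s\ge0$ and $b>0$,

$$D(s^2,b^2)\le C(s-b)^2\bigl(1+\log_+(s/b)\bigr), \tag{3}$$

because the ratio of the two sides is a continuous function of $s/b$ with finite limits at $0$, $1$, and $\infty$.

**Lemma 1.** *Let $W=PG$ have output $J$, and put $\delta=I(P)-I(W)$.*

*(a) With $Z=E[\eta(Y)\mid J]$, we have $\delta=E\,\mathrm{KL}(\eta(Y)\|Z)\le E\,\mathrm{KL}(\eta(Y)\|z_J)$ for any probability vectors $z_j$. Also, $\mathrm{KL}(\eta\|z)\le\sum_xD(\eta_x,tz_x)$ for every $t>0$.*

*(b) If $G$ is a finite partition, then $\delta\le C\sum_A\mu(A)\sum_x(\operatorname{osc}_A\sqrt{\eta_x})^2$, where $A$ ranges over the cells and $\operatorname{osc}=\sup-\inf$.*

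*(c) $\Lambda(W)\le\Lambda(P)$ and $\sigma(W)\ge\sigma(P)-\sqrt{2K\delta}$.*

**Proof of Lemma 1.** The chain rule gives $\delta=I(X;Y\mid J)=E\,\mathrm{KL}(\eta(Y)\|Z)$. Replacing $Z$ by $z_J$ adds $E\,\mathrm{KL}(Z\|z_J)\ge0$. The sum in (a) exceeds $\mathrm{KL}(\eta\|z)$ by $t-1-\log t\ge0$. For (b), take $tz_x=\sup_A\eta_x$ and apply Equation 3.

The first claim in (c) is Jensen's inequality, since $\log^2$ is convex on $(0,1]$. For the second, let $R$ be the conditional law of $Y$ given $J$. Data processing gives $K^{-1}\sum_x\mathrm{KL}(P_x\|W_xR)\le\delta$, so $\|P_x-W_xR\|\le\sqrt{2K\delta}$ by Pinsker's inequality. Finally, $\sigma(W)\ge\sigma(WR)$. □

The last step also shows that a garbling with small shortfall can approximately simulate the true channel. We refer to the vectors $z_j$ in (a) as *references*.

### 3.2 A Discrete Formulation

Suppose that the output alphabet has $m\le n$ letters. Let $\widetilde P$ and $\widehat P$ be the empirical channels of two batches. For a function $f$ on the letters, write $Pf=(\int f\,dP_x)_x$ and $\|f\|_x^2=\int f^2dP_x$. Set

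$$L=\log(4Kn^3/\alpha),\quad \gamma=\sqrt{L/n},\quad a_y=\max_x\sqrt{\widetilde P_x(y)},\quad \widehat\sigma=\sigma(\widetilde P)-2\gamma\sqrt m.$$

If $\widehat\sigma\le0$, we return a trivial channel.

For fixed $x$, $y$, and $f$ with values in $[0,1]$, each of the following fails with probability at most $2e^{-L}$. The first is due to Okamoto (1959), and the second follows from Bernstein's inequality:

$$\Bigl|\sqrt{\widetilde P_x(y)}-\sqrt{P_x(y)}\Bigr|\le\gamma, \tag{4}$$

$$|\widehat P_xf-P_xf|\le\gamma(2\|f\|_x+\gamma). \tag{5}$$

We use Equation 5 for at most $n^2$ functions, all determined by $\widetilde P$. Thus all the required inequalities hold on a *good event* of probability at least $1-\alpha/n$.

On this event $\|\widetilde P_x-P_x\|\le2\gamma\sqrt m$, so $\sigma-4\gamma\sqrt m\le\widehat\sigma\le\sigma$. The compact convex set $\{P\phi:|\phi|\le1\}$ has support function $\|c\cdot P\|\ge\sigma\|c\|_1$. Consequently,

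$$\text{every }e\in\mathbb R^K\text{ equals }P\phi\text{ for some }\phi\text{ with }|\phi|\le\|e\|_\infty/\widehat\sigma. \tag{6}$$

The outputs of the LCC are the nodes of a rooted tree. Each letter is *owned* by one node. Let $O_B$ be the set of letters owned by $B$, and $S_B$ the set owned by $B$ or its descendants.

Each nonroot node has a *reserve* $\rho_B$, which is a nonnegative function on the letters. One copy of the reserve is given to $B$ and one to its parent. With $\rho_{\rm root}=0$ and $\rho=2\sum_B\rho_B\le1$, this defines the kernel

$$G_B=(1-\rho)\mathbb 1_{O_B}+\rho_B+\sum_{B'\text{ child of }B}\rho_{B'}.$$

We report $\widehat W=\widehat PG$. Summing the kernel over the subtree rooted at $B$ gives

$$\Gamma_B=(1-\rho)\mathbb 1_{S_B}+\rho_B+2\sum_{B'\text{ strictly below }B}\rho_{B'}.$$

**Lemma 2.** *Suppose that for each nonroot $B$ there is a function $\phi_B$ with $|\phi_B|\le\rho_B$ and $P\phi_B=(\widehat P-P)\Gamma_B$. Then $\widehat W=PG'$ for a kernel $G'$ satisfying*

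$$G'_B\le\mathbb 1_{O_B}+2\rho_B+2\sum_{B'\text{ child of }B}\rho_{B'}. \tag{7}$$

**Proof of Lemma 2.** Since $\Gamma_{\rm root}=1$, the hypothesis also holds at the root with $\phi_{\rm root}=0$. Put $G'_B=G_B+\phi_B-\sum\phi_{B'}$, summing over the children of $B$. These functions are nonnegative, sum to one, and satisfy Equation 7. Because $G_B=\Gamma_B-\sum\Gamma_{B'}$, we have $PG'_B=\widehat PG_B$. □

### 3.3 The Solution with Constant Reserves

The simplest tree has one leaf for each letter and a root that owns nothing. Give leaf $y$ the constant reserve $\rho_y=\gamma(2a_y+3\gamma)/\widehat\sigma$. If $\rho>1$, return a trivial channel.

**Theorem 2.** *For every channel on $m\le n$ letters, this construction satisfies $\widehat W\preceq P$ on the good event. If also $\sigma\ge8\gamma\sqrt m$, then on that event*

$$I(P)-I(\widehat W)\le\frac C\sigma\left(\Lambda_n\sqrt{\frac{mL}n}+\frac{mL^2}n\right).$$

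**Proof of Theorem 2.** Constant functions have no sampling error. Equations 4 and 5 therefore give $\|(\widehat P-P)\Gamma_y\|_\infty\le\gamma(2a_y+3\gamma)$. Equation 6 and Lemma 2 prove the first claim.

For the second, note that $\widehat\sigma\ge\sigma/2$. Apply Lemma 1(a) and Equation 7, with a uniform reference at the root and $z_y\propto(\eta_x(y)+1/n)_x$ at leaf $y$. Here $\eta(y)$ is taken to be uniform if $\mu(y)=0$.

Owned letters cost at most $K/n$ in total. The reserve of $y$ costs at most $C\rho_y\omega_y$, where $\omega_y=1+\min\{\log n,\max_x|\log\eta_x(y)|\}$. Since $a_y\le\sqrt{K\mu(y)}+\gamma$, the Cauchy-Schwarz inequality gives

$$\sum_y\rho_y\omega_y\le C\sigma^{-1}\bigl(\gamma\sqrt m\,\Lambda_n+m\gamma^2\log n\bigr).$$

If $\rho>1$, this sum exceeds $1/2$, and the claim follows from $I(P)\le\log K$. □

### 3.4 A Constructive Algorithm with Local Reserves

Constant reserves are expensive because they mix letters with very different posteriors. A reserve of mass $t$, borrowed from a posterior at distance $g$, costs about $tg^2$ and corrects an error of about $tg$ in that direction. It is therefore better to borrow from nearby letters whenever they span all directions.

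Let $h$ be the smallest power of two that is at least $\gamma^{2/(K+2)}$. Since $\widehat\sigma>0$ forces $\gamma<1$, we have $n^{-1/2}\le h\le1$. At most $\min\{L,n\}$ powers of two lie in $[h,1]$. Put $H=C_0L^2$, where $C_0\ge4$ is a sufficiently large constant depending only on $K$. The construction has five steps.

1) **Scales.** Let $r_y$ be the smallest power of two that is at least $\max\{h,H\gamma/a_y\}$. If $r_y>1$ or $a_y=0$, the root owns $y$.

2) **Coordinates.** Group the remaining letters by an input that maximizes $\widetilde P_x(y)$. Treat each group separately, relabeling its maximizing input as $K$. For a nonnegative vector $v$ with $v_K>0$, define $\theta(v)=(\sqrt{v_k/v_K})_{k<K}$.

3) **Tree.** For a dyadic cube $B\subset[0,1]^{K-1}$ of side $r\in[h,1]$, set
$$S_B=\{y:r_y\le r,\ \theta(\widetilde P(y))\in B\},\qquad a_B^2=\sum_{y\in S_B}a_y^2.$$
The nodes are the cubes with $S_B\neq\emptyset$, and $B$ owns those letters of $S_B$ with $r_y=r$. Parents are dyadic parents. The unit cube of each group is a child of the root.

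4) **Neighbors.** Rank the nodes of each side $r$ by $a_B$, breaking ties arbitrarily. For $k<K$, two such nodes lie on the same *$k$-track* if they differ by a multiple of $48Kr$ in coordinate $k$ alone. Let $B^k$ be a nearest higher-ranked node on the $k$-track of $B$, if one exists, and let $g_k$ be the size of this translation. Put $B^0=B$ and $g_0=r$.

5) **Reserves.** Call $B$ *local* if all $K-1$ neighbors exist. Define
$$\rho_B=\begin{cases}\displaystyle\sum_{k=0}^{K-1}\frac{700\gamma a_B}{g_k\,a_{B^k}^2}\mathbb 1_{S_{B^k}},&B\text{ local},\\[3mm]14\gamma a_B/\widehat\sigma,&\text{otherwise}.\end{cases} \tag{8}$$
If the constant reserves sum to more than $1/4$, return a trivial channel. Otherwise return $\widehat PG$.

**Theorem 3.** *For every channel on $m\le n$ letters, this construction satisfies $\widehat W\preceq P$ on the good event. If also $\sigma\ge8\gamma\sqrt m$, then on that event*

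$$I(P)-I(\widehat W)\le C\left(\frac{\Lambda_n}{\sigma}\Bigl(\frac Ln\Bigr)^{2/(K+2)}+\frac{mL^5}n\right).$$

**Proof of Theorem 3.**

*Geometry.* For a node $B$ of side $r$, let $b_k$ be $r$ plus the upper endpoint of $B$ in coordinate $k$, and let $b_K=1$. Then $r\le b_x\le2$ and $a_B\ge H\gamma/r$. Passing from $B$ to its parent cube increases each $b_x$ by an amount between $0$ and $2r$.

For $y\in S_B$, Equation 4 gives $|\theta_k(P(y))-\theta_k(\widetilde P(y))|\le4\gamma/a_y\le r$, and

$$a_y/2\le\sqrt{P_K(y)}\le2a_y,\qquad b_k-3r\le\theta_k(P(y))\le b_k. \tag{9}$$

Both statements are preserved when letters are added together, so they also hold with $S_B$ and $a_B$ in place of $y$ and $a_y$. In particular, $\|\mathbb 1_{S_B}\|_x\le2a_Bb_x$.

*Counting.* On a $k$-track, the nodes with $g_k\ge g$ are at least $g$ apart, since the lower-ranked of any two has no higher-ranked node closer than $g$. This has two consequences.

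First, at most $1+1/g$ nodes on a track have $g_k\ge g$. Summing over dyadic $g$ gives $\sum g_k^2\le C$ on each track. Only the top-ranked node of a track lacks a neighbor, and there are at most $Cr^{-(K-2)}$ tracks of side $r$. Set $\bar g_B=\max_kg_k$ for local nodes and $\bar g_B=1$ otherwise. Then

$$\sum_{B\text{ of side }r}\bar g_B^2\le Cr^{-(K-2)}. \tag{10}$$

Second, a given node is the $k$-neighbor of at most four nodes with $g\le g_k<2g$. Call each term of the sum in Equation 8 a *piece*. Every letter belongs to at most $L$ of the sets $S_B$, and hence to the supports of at most $CL^2$ pieces.

Since $a_{B^k}\ge a_B\ge H\gamma/r$, each piece is at most $700/H$. For large $C_0$, the local reserves therefore sum to at most $1/4$ at each letter. Thus $\rho\le1$, and $G$ is a kernel.

*Sampling errors.* The quantity $b_x$ for $B^k$ is at most $b_x+g_k\le2b_xg_k/r$. So the $\|\cdot\|_x$ norm of a piece of $\rho_B$ is at most

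$$\frac{700\gamma a_B}{g_ka_{B^k}^2}\cdot\frac{4a_{B^k}b_xg_k}{r}\le\frac{Ca_Bb_x}H.$$

At each level, the squares $a_{B'}^2$ of the descendants of $B$ sum to at most $a_B^2$. Using the overlap bound and Cauchy-Schwarz, the local reserves in the subtree of $B$ contribute to $\Gamma_B$ a function with squared norm at most $CL^3a_B^2b_x^2/H^2$. For large $C_0$, this is at most $a_B^2b_x^2$.

Now remove the additive constant reserves from $\Gamma_B$, which does not change its sampling error. The remaining function takes values in $[0,1]$ and has norm at most $3a_Bb_x$. Since $\gamma\le a_Bb_x$, Equation 5 shows that $e=(\widehat P-P)\Gamma_B$ satisfies

$$|e_x|\le7\gamma a_Bb_x. \tag{11}$$

*Validity.* If $B$ is not local, Equations 6 and 11 provide $\phi_B$. If $B$ is local, put $v^k=P(S_{B^k})/P_K(S_{B^k})$ and solve

$$e-e_Kv^0=\sum_{k=1}^{K-1}t_k(v^k-v^0).$$

Coordinate $K$ holds automatically. Divide coordinate $i<K$ by $b_i$. The left side is then at most $21\gamma a_B$ in absolute value. By Equation 9, the off-diagonal coefficients are at most $6r$ in absolute value.

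For the diagonal, let $\theta=\sqrt{v^0_i}$ and $\theta'=\sqrt{v^i_i}$. Then $|\theta-\theta'|\ge g_i-3r\ge g_i/2$, and $\theta+\theta'\ge\max\{b_i-3r,3r\}\ge b_i/2$. The diagonal coefficient is therefore at least $g_i/4$ in absolute value.

Because $g_k\ge48Kr$, the system is strictly diagonally dominant and has a solution. The row attaining $t^*=\max_kg_k|t_k|$ gives $t^*/4\le21\gamma a_B+t^*/8$, so $t^*\le168\gamma a_B$. The coefficient $t_0=e_K-\sum_{k\ge1}t_k$ then also satisfies $g_0|t_0|\le168\gamma a_B$. Hence

$$\phi_B=\sum_{k=0}^{K-1}\frac{t_k\,\mathbb 1_{S_{B^k}}}{P_K(S_{B^k})}$$

satisfies $P\phi_B=e$ and $|\phi_B|\le\rho_B$. Lemma 2 gives $\widehat W\preceq P$.

*Shortfall.* Apply Lemma 1(a) and Equation 7, with a uniform reference at the root and $z_B\propto(b_x^2)_x$ elsewhere. For a letter in the same group as $B$,

$$\mu(y)\,\mathrm{KL}(\eta(y)\|z_B)\le P_K(y)\sum_{k<K}D\bigl(\theta_k(P(y))^2,b_k^2\bigr). \tag{12}$$

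By Equations 3, 9, and 12, a letter owned by a cube costs at most $Ca_y^2r_y^2\le C(a_y^2h^2+H^2\gamma^2)$. A letter owned by the root has mass at most $CH^2\gamma^2$. Since $\sum_ya_y^2\le K$, owned letters cost at most $C(h^2+mH^2\gamma^2)$ in total.

Let $\omega_B=1+\max_x\log(2/b_x)$. The $k$th piece of a local reserve has $P_K$-mass at most $C\gamma a_B/g_k$. Its letters have $\theta$-coordinates within $6g_k$ of the vector $b$ of both $B$ and its parent. By Equations 3 and 12, it costs at most $C\gamma a_Bg_k\omega_B$. A constant reserve costs at most $C\gamma a_B\omega_B/\widehat\sigma$, because $\mathrm{KL}(\eta\|z)\le\log(1/\min_xz_x)$.

For $y\in S_B$, we have $b_x^2\ge\max\{\eta_x(y),1/n\}$. Thus $\sum a_B^2\omega_B^2\le C\Lambda_n^2$ at each level. Cauchy-Schwarz and Equation 10 now bound the total cost of the reserves by

$$\frac{C\gamma}{\widehat\sigma}\sum_Ba_B\omega_B\bar g_B\le\frac{C\gamma\Lambda_n}\sigma\sum_{\text{dyadic }r\in[h,1]}r^{-(K-2)/2}\le\frac{C\Lambda_n}\sigma\gamma^{4/(K+2)}.$$

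Adding the two costs proves the bound. If Step 5 returns a trivial channel, the left side of this display is bounded below by a positive constant, and the claim follows from $I(P)\le\log K$. □

### 3.5 Continuous Outputs

A garbling of a quantized channel is a garbling of the original. We may therefore apply either construction after any quantizer chosen independently of its two batches.

**Theorem 4.** *Let $K\ge3$ and $0<\alpha<1$. In each setting below there is a sequence of LCCs, valid for all channels on the stated output space, with the following guarantee at every $P$ with $\sigma(P)>0$. The bounds hold with probability $1-O(1/n)$ for large $n$.*

*(a) For outputs in $\mathbb R^d$, the shortfall is $o(1)$.*

*(b) For real outputs, if $\mu$ has no atoms, each $\sqrt{\eta_x}$ has bounded variation, and $\Lambda<\infty$, the shortfall is $O((\log n/n)^{2/5})$.*

*(c) For outputs in $[0,1]^d$, if $\sqrt\eta$ is Lipschitz and $\Lambda<\infty$, the shortfall is $O((\log n/n)^{2/(d+4)})$.*

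*(d) For arbitrary outputs, let a decoder $q$, mapping outputs to probability vectors, be given. If its regret $\Delta=E\,\mathrm{KL}(\eta(Y)\|q(Y))$ is at most $\sigma^2/(16K)$, and $n\ge n_0(K,\alpha,\sigma)$, the shortfall is at most*

$$\Delta+C\,\frac{\Lambda_n}\sigma\Bigl(\frac{\log n}n\Bigr)^{2/(K+2)}.$$

**Proof of Theorem 4.** In each case, the quantizer loses at most $\sigma^2/(8K)$ nats for large $n$. By Lemma 1(c), it then at most halves $\sigma$ and does not increase $\Lambda$. In each case also $\gamma\sqrt m\to0$, so Theorems 2 and 3 apply.

(a) Use nested finite partitions that generate the Borel sets and have $m\le\sqrt n$ cells. Their MI converges to $I(P)$ by martingale convergence of the posteriors. Apply Theorem 2.

(b) Let $T$ be the sum of the variations of the $\sqrt{\eta_x}$. Put $k=\lceil n^{4/9}\rceil$ and $h=\gamma^{2/5}$. Use the quantiles of one pooled batch to cut the line into $k$ intervals. Since $\gamma=o(1/k)$, the DKW inequality shows that, with probability $1-O(1/n)$, all their masses lie in $[1/(2k),2/k]$. By Lemma 1(b), this partition loses at most $CT/k=o(h^2)$.

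Use another batch to estimate the square root of the posterior of each interval. By Equation 4, the errors are at most $C\gamma\sqrt k=o(h)$. Merge intervals whose estimates fall in the same grid cube of side $h$. Lemma 1(b), applied to the channel on the intervals, bounds the further loss by $Ch^2$.

At most $T/h$ intervals have total oscillation greater than $h$. The estimates for all the others lie within $2h$ of the range of $\sqrt\eta$, which can be covered by $C(1+T/h)$ cubes. Hence $m\le C(1+T/h)$, and Theorem 2 adds $O(\gamma h^{-1/2})=O(h^2)$.

(c) Use cubes of side $h\asymp\gamma^{2/(d+4)}$. Lemma 1(b) gives a loss of $O(h^2)$, and Theorem 2 adds $O(\gamma h^{-d/2})=O(h^2)$.

(d) Put $h=\gamma^{2/(K+2)}$. For each $x$, find $j\ge1$ with $j^2h^2\le q_x(y)+h^2<(j+1)^2h^2$. Round $q_x(y)+h^2$ at random to an endpoint $\zeta_x$, in such a way that $E\log\zeta_x=\log(q_x+h^2)$. The range of $\log\zeta_x$ is at most $2/j$, so Hoeffding's lemma gives

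$$E\zeta_x\le(q_x+h^2)e^{1/(2j^2)}\le q_x+5h^2.$$

Take $\zeta$ as the quantized output. By Lemma 1(a), the loss is at most $E\sum_xD(\eta_x,\zeta_x)\le\Delta+5Kh^2$.

The vector $\sqrt\zeta$ lies in $h\mathbb Z^K$ and within $Ch$ of the unit sphere, so $m\le Ch^{-(K-1)}$. Therefore $mL^5/n\le Ch^3L^4=o(h^2)$, and Theorem 3 completes the proof. □

## 4 Evaluation of the Bound

### 4.1 The Nonexistence of a Faster Bound

For outputs in $\mathbb R^d$, call $y_0$ a *curved point* if the following conditions hold.

1) Near $y_0$, the law $\mu$ has a density bounded above and away from zero.

2) Near $y_0$, the posterior $\eta$ is positive and $C^2$, and its Jacobian has rank $d$.

3) For some $c\in\mathbb R^K$, the function $c\cdot\eta$ has a positive definite Hessian at $y_0$, and its infimum outside any neighborhood of $y_0$ exceeds its value at $y_0$.

The tangent space of the posterior surface at $y_0$ is then orthogonal to both $c$ and $(1,\dots,1)$, so $d\le K-2$.

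**Theorem 5.** *If $P$ has a curved point, there is $c_P>0$ such that every sequence of LCCs of level $\alpha$ satisfies*

$$\liminf_{n\to\infty}\ \Pr\nolimits_P\left(I(P)-I(\widehat W)\ge c_P\Bigl(\frac{\log n}n\Bigr)^{2/(d+4)}\right)\ge1-\alpha.$$

The posteriors of a garbling lie in the convex hull of the original posteriors. We make a few small dents in this hull, at locations the data cannot reveal. An LCC must avoid all the dents, so it must avoid most of the places where they might be.

**Proof of Theorem 5.** Constants in this proof may depend on $P$, and $|\cdot|$ denotes Euclidean length.

*Supporting planes.* For $y$ near $y_0$, let $c_y$ be the projection of $c$ orthogonal to the columns of the Jacobian at $y$. It is continuous in $y$, and $c_{y_0}=c$. Put $\ell_y(z)=c_y\cdot(z-\eta(y))$. There are constants $a,A>0$ and a cube $U$ around $y_0$ such that

$$a\min\{|y'-y|^2,1\}\le\ell_y(\eta(y'))\le A|\eta(y')-\eta(y)|^2 \tag{13}$$

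for all $y\in U$ and all outputs $y'$.

Indeed, on a small fixed ball around $y_0$, this follows from Taylor's theorem and the fact that $\eta$ is bi-Lipschitz there. Outside that ball, condition 3 bounds $\ell_y(\eta(y'))$ away from zero once $U$ is small. This in turn bounds $|\eta(y')-\eta(y)|$ away from zero.

Let $u=(1/K,\dots,1/K)=\int\eta\,d\mu$. Integrating Equation 13 gives $\ell_y(u)\ge a_1>0$ on $U$.

*Dents.* Set $\tau=c_0(\log n/n)^{2/(d+4)}$, $\lambda=2\tau/a_1$, and $r=C_1\sqrt\tau$. Choose $M\asymp r^{-d}$ balls $B_i\subset U$ with centers $y_i$ and radius $r$, together with sets $B_i'\subset U$ satisfying $\mu(B_i')=\mu(B_i)$. Choose all $2M$ sets to be disjoint, and write $\ell_i=\ell_{y_i}$. For $S\subset\{1,\dots,M\}$, define

$$\psi_S=\sum_{i\in S}(\mathbb 1_{B_i}-\mathbb 1_{B_i'}),\qquad dQ_x^S=dP_x+\lambda\psi_S\,d\mu.$$

For large $n$ this is a channel. Its posterior is

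$$\eta^S=\frac{\eta+\lambda\psi_Su}{1+\lambda\psi_S},\qquad\text{so that}\quad|\eta^S-\eta|\le C\lambda|\psi_S|.$$

If $i\in S$, then $\ell_i(\eta^S)\ge\tau$ everywhere. On $B_i$, it is at least $\lambda a_1/2=\tau$. Off $B_i$, it is at least $ar^2-C\lambda$, which exceeds $\tau$ for large $C_1$.

Let $\mathcal A$ be the set of indices $i$ for which the posterior law of $\widehat W$ gives positive mass to $\{\ell_i<\tau\}$. The posteriors of a garbling are conditional means, so

$$\widehat W\preceq Q^S\quad\Longrightarrow\quad\mathcal A\cap S=\emptyset. \tag{14}$$

*The dents cannot be located.* We use a sparse prior of the kind studied by Ingster (1997). Include each index in $S$ independently with probability $\pi=M^{-2/3}$.

Let $R_i$ be the likelihood ratio of the data under $Q^{\{i\}}$ relative to $P$. Since the perturbations have disjoint supports, the ratio for $Q^S$ is $R_S=\prod_{i\in S}R_i$. Put $\beta=(\log M)/12$. If $c_0$ is small enough, then for large $n$,

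$$n\sum_x\chi^2(Q_x^{\{i\}}\|P_x)\le Cn\tau^{2+d/2}\le\beta.$$

Consequently,

$$E_PR_SR_{S'}=\prod_x\Bigl(1+\sum_{i\in S\cap S'}\chi^2(Q_x^{\{i\}}\|P_x)\Bigr)^n\le e^{\beta|S\cap S'|}.$$

The likelihood ratio of the mixture thus has second moment at most $(1+\pi^2e^\beta)^M\le\exp(M^{-1/4})$. Hence the total variation distance between the mixture law of the data and their law under $P$ tends to zero.

For $|\xi|\le1/2$, we have $\log(1+\xi)\ge\xi-\xi^2$ and $|\log(1+\xi)|\le2|\xi|$. Under $P$, therefore, $\log R_i$ has mean at least $-\beta$ and variance at most $4\beta$. Chebyshev's inequality gives $\Pr_P(R_i<M^{-1/6})\le4/\beta$. By Markov's inequality, with probability tending to one at most $M/4$ indices have $R_i<M^{-1/6}$. The same then holds under the mixture.

Given the data and the randomization of the procedure, the events $\{i\in S\}$ are independent, with odds at least $\pi R_i$. On the event just described, if $|\mathcal A|>M/2$, the conditional probability that $\mathcal A\cap S=\emptyset$ is at most $(1+M^{-5/6})^{-M/4}\to0$. By Equations 1 and 14, with mixture probability at least $1-\alpha-o(1)$,

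$$\widehat W\preceq Q^S,\qquad|\mathcal A|\le M/2,\qquad|S|\le\sqrt M. \tag{15}$$

*The loss of information.* Fix $S$ and $\widehat W$ satisfying Equation 15. Let $Y$ be the output of $Q^S$, let $J$ be its garbling into the output of $\widehat W$, and define

$$Z=E[\eta^S(Y)\mid J],\qquad V=|\eta^S(Y)-Z|^2,\qquad N=|\psi_S(Y)|.$$

Equation 13 gives $\ell_i(\eta^S(Y))\le2A|\eta^S(Y)-\eta(y_i)|^2+C\lambda N$. Conditioning on $J$ yields

$$\ell_i(Z)\le2A\,E[V\mid J]+2A|Z-\eta(y_i)|^2+C\lambda E[N\mid J].$$

Choose a constant $0<\delta\le C_1$ so that $4A|\eta(y)-\eta(y_i)|^2\le\tau/2$ whenever $|y-y_i|<\delta\sqrt\tau$. Consider the event that $|Y-y_i|<\delta\sqrt\tau$ for some $i\notin\mathcal A\cup S$. By Equation 15, its probability is at least a constant $c_1>0$. On this event, $\eta^S(Y)=\eta(Y)$ and $\ell_i(Z)\ge\tau$ almost surely, so

$$\tau/2\le2A\,E[V\mid J]+4AV+C\lambda E[N\mid J].$$

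Taking expectations gives $c_1\tau/2\le6A\,EV+C\lambda EN$. Since $EN=O(M^{-1/2})$, it follows that $EV\ge c_2\tau$ for a constant $c_2>0$. Lemma 1(a) and Pinsker's inequality now give $I(Q^S)-I(\widehat W)\ge c_2\tau/2$.

Finally, $|I(Q^S)-I(P)|\le C\lambda|S|r^d=o(\tau)$, because the densities $dP_x/d\mu$ are bounded away from zero on $U$. The event $\{I(P)-I(\widehat W)\ge c_2\tau/4\}$ does not involve $S$, so its probability transfers from the mixture to $P$. □

### 4.2 Model Distributions

Call a channel on an open interval *regular* if:

- its rows are linearly independent and $\mu$ has a positive continuous density;
- $\eta$ is positive, injective, and $C^2$, with nonvanishing derivative;
- each $\sqrt{\eta_x}$ has bounded variation, and $\Lambda<\infty$.

No curvature is assumed, because for real outputs it follows from these conditions.

**Corollary 1.** *Let $K\ge3$. In the sense of Theorems 4 and 5, the following hold.*

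*(a) At every regular channel, the optimal shortfall has order $(\log n/n)^{2/5}$. One procedure attains this order at all such channels.*

*(b) At every channel that satisfies the conditions of Theorem 4(c) and has a curved point, the optimal order is $(\log n/n)^{2/(d+4)}$. Such channels exist for every $d\le K-2$.*

*(c) The rate in Theorem 4(d) cannot be improved, even when $q=\eta$ and the likelihood ratios are bounded.*

**Proof of Corollary 1.** For (a), it suffices to find a curved point. By bounded variation, $\eta$ extends continuously to both ends of the interval. By linear independence, the resulting compact curve is not contained in the segment joining its endpoints. Hence there is a nonempty open set of zero-sum vectors $c$ for which the minimum of $c\cdot\eta$ lies strictly below both endpoint values.

For almost every such $c$, the minimizer is unique, since the concave function $c\mapsto\min c\cdot\eta$ is differentiable almost everywhere and $\eta$ is injective. Compactness then gives the separation required in condition 3.

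It remains to make the second derivative positive. The pairs $(y,c)$ with $\sum_xc_x=0$ and $c\cdot\eta'(y)=0$ form a $C^1$ manifold of dimension $K-1$. Its projection onto $c$ is critical wherever $c\cdot\eta''(y)=0$. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, these $c$ form a null set. A curved point therefore exists.

For (b), let $y_0$ be the center of $[0,1]^d$. Choose linearly independent polynomials $f_1,\dots,f_{K-1}$ of mean zero. Up to additive constants, take the first $d$ to be the coordinates and $f_{d+1}$ to be $|y-y_0|^2$. For small $\epsilon>0$, give $P_x$ the density $1+\epsilon f_x$ for $x<K$, and give $P_K$ the density $1-\epsilon\sum_xf_x$. The conditions of Theorem 4(c) hold, and $y_0$ is a curved point with $c\cdot\eta=\eta_{d+1}$. Taking $d=K-2$ proves (c). □

The two families used by VanderKraats and Banerjee (2011) are regular for any $K$ distinct parameters. These are the unit-variance normal distributions and the unit-scale gamma distributions. In both, the log likelihood ratios are affine in a statistic $t(y)$, equal to $y$ or $\log y$. The rows are independent because distinct exponentials are. Each $\eta_x$ is log-concave in $t$, and hence unimodal, while $|\log\eta_x|\le C(1+|t|)$. With three or more stimuli, the optimal shortfall in these examples is therefore of order $(\log n/n)^{2/5}$.

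The sample size needed to reach this regime can grow quickly with $K$. Consider $K$ unit-variance normal distributions with means in $[-1,1]$. Choose $c$ to annihilate the powers $0,\dots,K-2$ of the means. Expanding $c\cdot P$ in Hermite polynomials gives

$$\sigma^2\le\sum_{j\ge K-1}\frac1{j!}\le\frac2{(K-1)!}.$$

For $K=30$ and $10^{11}$ trials per stimulus, Theorem 1 shows that every LCC is trivial with probability at least $1-\alpha-0.003$.

## 5 Discussion

With two stimuli, the tube bound on MI certifies a whole channel at no extra cost. With three or more, certifying a channel is strictly harder. At a regular channel whose log posteriors have bounded variation, the MI can be bounded within $O(n^{-1/2})$, while every certified channel loses order $(\log n/n)^{2/5}$. In particular, by Equation 2, no rule for selecting a channel from the $K$ DKW tubes yields an LCC for all large $n$.

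Theorem 4(d) extends the hold-out strategy to whole channels. A decoder may be trained on separate data by any method, and validity does not depend on its quality. Once the decoder is sufficiently accurate, the dimension of the response does not appear in the additional cost of certification. The exponent depends only on the number of stimuli.

We have not optimized the constants, and those in the multiscale construction are large. We also have not determined the optimal rate at individual channels without a curved point. For these, Theorem 4 gives upper bounds that need not be sharp.
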